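# Online Control of Inter-Dependent Resources: A Dichotomy over All Finite Domains

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the online control of $n$ resources, each in one of finitely many modes, where every mode change costs one. Each time slot brings hard and soft constraints from a fixed finite language $\Gamma$ that contains equality and can pin a resource to any mode. Hard constraints may use any number of helper variables, which have no switching cost. For every such language, we determine whether the randomized competitive ratio against an oblivious adversary is subpolynomial or polynomial in $n$. If $\Gamma$ is preserved by a near-unanimity operation, the ratio is $\exp(O(\sqrt{\log n\log\log n}))=n^{o(1)}$, independently of the horizon. Otherwise it is $\Omega(\sqrt n/\log n)$, even with an exact prediction window. The upper bound is information-theoretic: we do not bound the running time.**

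## I. Introduction

Resources in a distributed cloud can rarely be controlled one at a time. A virtual machine needs a server, a workload must be covered by its eligible sites, and services sharing a site compete for its capacity. These dependencies change over time, and every reconfiguration has a price. Jiao et al. [1] gave a competitive algorithm for one pattern of dependencies, with two resource types and fractional allocations, and noted that their model extends to more complex patterns. This raises a basic question: *which kinds of dependencies admit a good online controller at all?*

Existing work does not answer it. Regularization handles fractional covering constraints [2], [3], and also packing constraints if they may be violated slightly [4]. General metrical task system algorithms allow arbitrary discrete constraints, but their guarantee on the exponentially many configurations of $n$ resources is $O(n^2)$ [5]. Without restrictions on the costs, a ratio of $\Omega(n)$ is unavoidable [6].

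In this paper, we answer the question for every finite set of modes, in a model with unit switching costs, pinning requests, and free helper variables. The ratio is subpolynomial exactly when the dependencies have a *near-unanimity polymorphism*. This is a rule for merging several feasible configurations into a feasible one, under which a single dissenting configuration is always outvoted. Our controller is integral, meets all hard constraints exactly, and allows the whole constraint system to change in every slot.

The upper bound has three parts. After a minimax reduction, we summarize the posterior of the offline optimum by a slowly changing *profile* for each resource. We then assign each profile a scale at which it can be rounded safely. Finally, we regard all resources at all possible histories as one constraint system, and solve it by eliminating one scale at a time. The lower bound combines known structure theorems for finite algebras with two coding arguments.

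## II. Model Formulation

### A. Models

**Resources and Modes:** There are $n$ resources and a finite set $D$ of $q\ge2$ modes. A configuration is a point of $D^n$. The initial configuration $x_0$ is given.

**Dependencies:** A *language* $\Gamma$ is a finite set of nonempty relations on $D$ containing equality and every singleton $\{a\}$. A *constraint* applies a relation to a tuple of variables, possibly with repetitions. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $\Gamma$.

**Requests:** The request in slot $t$ has two parts. The *hard* part is a satisfiable conjunction of $\Gamma$-constraints on the resources and on any number of existentially quantified helper variables. Like the routing variables of [1], helpers have no reconfiguration cost. The hard part defines a feasible set $\mathcal K_t\subseteq D^n$. The *soft* part is a list of $\Gamma$-constraints on the resources, with finite nonnegative weights. We write $c_t(x)$ for the total weight that $x$ violates.

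**Predictions:** A controller with prediction window $w$ sees requests $t,\dots,t+w$ before choosing $x_t$. With *inaccurate weights*, each weight it sees is between $\delta_l$ and $\delta_u$ times the true one, where $0<\delta_l\le1\le\delta_u$. Hard constraints are seen exactly.

**Near-Unanimity:** An operation on $D$ is a *polymorphism* of $\Gamma$ if every relation of $\Gamma$ is closed under applying it coordinatewise. An operation of arity at least three is a *near-unanimity* (NU) operation if it returns $a$ whenever all but at most one of its arguments equal $a$.

### B. Problem Formulation

The controller chooses $x_t\in\mathcal K_t$ online to minimize
$$\sum_{t=1}^T c_t(x_t)+\operatorname{mov}(x),\qquad \operatorname{mov}(x)=\sum_{t=1}^T\big|\{u:x_t(u)\ne x_{t-1}(u)\}\big|.$$
The adversary is oblivious, and OPT denotes the offline optimum.

**Theorem 1.** *Let $\Gamma$ be a language as above.*

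*(a) If $\Gamma$ has an NU polymorphism, some randomized controller with $w=0$ has expected cost at most $\exp(O(\sqrt{\log n\log\log n}))\cdot\mathrm{OPT}$ on every finite request sequence. With inaccurate weights, the bound is multiplied by $\delta_u/\delta_l$.*

*(b) Otherwise, every randomized controller has competitive ratio $\Omega(\sqrt n/\log n)$. This holds for every fixed $w$, with hard constraints only, and with any additive constant.*

**Remark:** Let $D=\{0,\dots,q-1\}$. Bounds on single variables, dependencies $x\le f(z)$ with $f$ nondecreasing, and workloads $x_1+\dots+x_r\ge\lambda$ are all preserved by taking the second largest of $\max(3,r+1)$ arguments. These are the integer versions of the constraints in [1], for bounded caps and boundedly many eligible sites. Soft upper bounds express operating prices. In contrast, on $\{0,1\}$ the workload $x+y+z\ge1$ and the shared cap $x+y\le1$ together define every relation, so they fall under (b).

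## III. Algorithm and Analysis

Fix an NU polymorphism $\nu$ of arity $k+1$. By adding dummy arguments, we assume that $k\ge3$ and that every relation of $\Gamma$ has arity at most $k$. By adding dummy resources, we assume that $n$ is large. For a sufficiently large constant $c_0$, put
$$Q=\exp\big(c_0\sqrt{\ln n\ln\ln n}\big),\qquad \varepsilon_0=n^{-3q-3}.$$

### A. Existing Tools

**Ideals.** A set of tuples is *closed* if $\nu$ preserves it. A nonempty subset $Z'$ of a closed set $Z$ is an *ideal* of $Z$ if $\nu(z_0,\dots,z_k)\in Z'$ whenever all $z_i$ lie in $Z$ and at most one lies outside $Z'$. This is absorption in the sense of [11]. Fixing a coordinate of $Z$ gives an ideal, provided the result is nonempty. Nonempty intersections of ideals are ideals. A projection of an ideal of $Z$ is an ideal of the same projection of $Z$.

**Lemma 1** (cf. [10]). *If every $k$ of the ideals $Z_1,\dots,Z_m$ of $Z$ intersect, then all of them intersect.*

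*Proof.* Use induction on $m>k$. For $0\le i\le k$, choose $z_i$ in all the ideals except possibly $Z_{i+1}$. Then $\nu(z_0,\dots,z_k)$ lies in all of them. ∎

**Trees and walks.** A finite constraint system is *arc consistent* with nonempty domains $E_v$ if every constraint projects onto exactly $E_v$ at each position holding $v$.

A *tree* of the system is a finite arrangement of copies of its variables (vertices) and constraints whose incidence graph is a tree. A *realization* is a solution of that arrangement. Under arc consistency, every domain value at any vertex extends to a realization.

A *step* goes from position $i$ to position $j$ of a constraint, possibly with $i=j$. Its relation is the projection onto $(i,j)$. A *walk* is a possibly empty sequence of consecutive steps, and its relation is their composition. A *round trip* at $v$ is a walk from $v$ to $v$.

We use the standard pruning fact. Suppose the relations of an arc-consistent system with closed relations are replaced by ideals, and every tree remains realizable. Then these ideals can be shrunk to ideals that form an arc-consistent system. Indeed, repeatedly delete unsupported tuples. Each intermediate relation is a projection of the realizations of some tree, so it is a nonempty ideal.

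**Minimax.** We reduce Theorem 1(a) to the following statement. Consider a finite probability space with an observed history, empty at time $0$, and a hidden trajectory $X_0=x_0,X_1,\dots,X_T\in D^n$. Let $\mu_t$ be the law of $X_t$ given the history up to $t$.

**Theorem 2.** *There is a randomized online policy $y$ with $y_0=x_0$ such that:*

1. *At every history, $y_t$ violates any given closed constraint of arity at most $k$ with probability at most $Q^{O(1)}p$, where $p$ is its violation probability under $\mu_t$.*
2. *$\mathbb E\operatorname{mov}(y)\le Q^{O(1)}\,\mathbb E\operatorname{mov}(X)$.*

*Proof of Theorem 1(a) from Theorem 2.* Take any prior on finitely many request sequences, padded to equal length with empty requests. Let the history be the requests so far, and let $X$ be an optimal trajectory.

Each $\mathcal K_t$ is closed. By Lemma 1, it is determined by its projections onto at most $k$ resources. These have $p=0$, so $y$ is feasible. Summing property 1 over the soft constraints and adding property 2 bounds the expected cost by $Q^{O(1)}\mathbb E\,\mathrm{OPT}$.

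There are finitely many deterministic feasible policies on these sequences. The minimax theorem therefore gives one randomized policy achieving the bound on each of them. A policy for all sequences is a prefix-consistent family of distributions on finite sets. Such families form a compact space, in which each guarantee is a closed condition. Compactness gives one policy for all sequences.

With inaccurate weights, run this policy on the weights it sees. The optimum grows by a factor of at most $\delta_u$, and the true cost is at most $1/\delta_l$ times the perceived cost. ∎

### B. Profile-Guided Control

A *variable* $v$ is a resource together with a history of positive probability. Its *profile* assigns a vector $G(v,S)\in\mathbb R^I$ to each $S\subseteq D$. One distinguished coordinate, $F(v,S)\ge0$, satisfies $F(v,\emptyset)=0$. It serves as an approximate probability that the resource is in $S$.

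A constraint $R$ on $(v_1,\dots,v_s)$ is *$\varepsilon$-balanced* if the following holds for all positions $i,j$ and all $S,S_1,\dots,S_s\subseteq D$. Whenever every $x\in R$ with $x_j\in S$ has $x_h\in S_h$ for some $h$, we have, in every coordinate,
$$G(v_j,S)\le G(v_i,S_i)+\sum_{h\ne i}F(v_h,S_h)+\varepsilon. \tag{1}$$
For the ternary equality constraint on $(v,v,v)$, this gives
$$G(v,S)\le G(v,S_1)+F(v,S_2)+\varepsilon\quad\text{if }S\subseteq S_1\cup S_2. \tag{2}$$

**Theorem 3.** *There are profiles with $I=(\log n)^{O(1)}$ and the following properties.*

- *(P1) At each history, a constraint of arity at most $k$ with violation probability $p$ is $(2p+\varepsilon_0)$-balanced.*
- *(P2) $F(v,D)\ge1/8$, and $\|G(v,S)-G(v,S')\|_\infty\ge F(v,\{a\})/Q-\varepsilon_0$ for every $a\in S\triangle S'$.*
- *(P3) Let $\Delta_t(u)$ be the largest change of an entry of the profile of resource $u$ in slot $t$. Then $\mathbb E\sum_{t,u}\Delta_t(u)\le Q^{O(1)}\mathbb E\operatorname{mov}(X)$.*

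The policy of Theorem 2 is built in three steps.

**Step #1 (profiles).** Compute the profiles of Theorem 3.

**Step #2 (levels).** Let $\gamma_1=1$, $\rho_\ell=\gamma_\ell/Q$, and $\gamma_{\ell+1}=\rho_\ell/c_k$, where the constant $c_k\ge1$ is fixed in the proof of Theorem 4. A *seed* for level $\ell$ is a uniformly random pair $(\xi_\ell,\zeta_\ell)\in[0,\gamma_\ell)\times[1,2]$. A variable $v$ is *ready* at level $\ell$ if:

- (R1) no mode $a$ satisfies $\zeta_\ell\rho_\ell/(4q)<F(v,\{a\})\le2\zeta_\ell Q\gamma_\ell$;
- (R2) every entry of its profile is farther than $k\rho_\ell$ from the grid $\xi_\ell+\gamma_\ell\mathbb Z$.

The level $\ell(v)$ is the first level at which $v$ is ready. Each mode can violate (R1), for some seed, at no more than three levels. At every other level, $v$ fails to be ready with probability at most $\theta=2k2^qI/Q$.

We choose the seeds so that every variable receives a level. Group the levels into blocks of $3q+1$, and let $n_b=n(4\theta)^{b-1}$. For each block, draw an infinite list of independent *candidates*. A candidate consists of independent seeds for the block and a uniform $\omega\in[1/2,1]$. All histories use the same lists.

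At a given history, let $Z_b$ be the set of resources not ready at any level before block $b$. Accept the first candidate for block $b$ that gives $|Z_{b+1}|\le\omega n_{b+1}$. Inductively $|Z_b|\le n_b$, so a fresh candidate gives $\mathbb E|Z_{b+1}|\le\theta n_b=n_{b+1}/4$. It is therefore accepted with probability at least $1/2$.

After $b^*=\lfloor\ln n/\ln(1/(4\theta))\rfloor+1$ blocks, no resource remains. Since $\theta=Q^{-1+o(1)}$, the last level $L=(3q+1)b^*$ satisfies
$$\rho_L\ge n^{-3q-2}=n\varepsilon_0. \tag{3}$$

**Step #3 (solving).** Form one constraint system on all variables. At each history, include every nonempty closed constraint of arity at most $k$. Also include a *link*, meaning an equality constraint, between the copies of each resource at consecutive histories.

The level of a constraint is the largest level of its variables. Keep a constraint of level $\ell$ if it is $\rho_\ell$-balanced and its variables have the same seeds at levels $1,\dots,\ell$. Drop it otherwise. Solve the kept constraints and play the values assigned to the actual history.

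### C. Competitive Analysis

Theorem 4 below shows that Step #3 always has a solution. Theorem 5 bounds the probability of dropping a constraint. For the movement, they combine with Theorem 3 into the chain
$$\mathbb E\operatorname{mov}(y)\le\mathbb E[\text{dropped links traversed}]\le Q^{O(1)}\,\mathbb E\sum_{t,u}\Delta_t(u)\le Q^{O(1)}\,\mathbb E\operatorname{mov}(X). \tag{4}$$

#### 1) Stability of the Posterior

An *event* is a pair $A=(u,S)$, read as "$x(u)\in S$". There are $N=n2^q$ events. A distribution $\mu$ defines $m(A)=\mu(A)$ and the pseudometric $d(A,B)=\mu(A\triangle B)$. Primes refer to a second distribution $\mu'$.

Let $r_0$ be the largest power of two not exceeding $\varepsilon_0/n^2$. The *scales* are the powers of two in $[r_0,1]$. Put $\Lambda=8\ln(200N)$.

**Lemma 2.** *There is a function $\operatorname{Div}(\mu,\mu')\ge0$, vanishing when $\mu=\mu'$, with two properties.*

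*(a) For stopping times $0=\tau_0\le\tau_1\le\dots\le T$,*
$$\mathbb E\sum_i\operatorname{Div}(\mu_{\tau_{i-1}},\mu_{\tau_i})\le O(\log n)\,\mathbb E\operatorname{mov}(X).$$

*(b) For all $\mu,\mu'$ and $\eta\in(0,1)$, there is a function $e\ge0$ on events with $\|e\|_1\le O(\Lambda^2\eta^{-2})(\operatorname{Div}(\mu,\mu')+Nr_0)$ such that, for all $A,B$,*
$$\begin{aligned}\max(d,d')(A,B)&\le\Lambda\min(d,d')(A,B)+e(A)+e(B),\\ |(m'-m)(A)-(m'-m)(B)|&\le\eta\min(d,d')(A,B)+e(A)+e(B).\end{aligned}\tag{5}$$

*Proof.* Fix a scale $r$ and let $R=\Lambda r/4$. Let $\psi(z)=z^2/(4R)$ for $|z|\le2R$, and $\psi(z)=|z|-R$ otherwise. This function is convex and 1-Lipschitz. Define
$$c(A,B)=d(A,B)-\tfrac12\psi(m(A)-m(B)),\qquad \Phi(\mu)=\min_\pi\sum_{A,B}\pi_{AB}\big(c(A,B)+r\ln\pi_{AB}\big),$$
where $\pi$ ranges over doubly stochastic matrices.

The minimizer is unique, hence symmetric. It has the form $\pi_{AB}=\chi_A\chi_Be^{-c(A,B)/r}$, and $\pi_{AA}\le1$ gives $\chi_A\le1$. We have $c\ge d/2$ and $|c(A,C)-c(B,C)|\le\frac32d(A,B)$. Since rows sum to one, it follows that:

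- row $\pi_A$ puts mass at most $1/200$ on events farther than $R$ from $A$;
- if $d(A,B)\le r$, rows $\pi_A$ and $\pi_B$ agree entrywise within a factor $e^3$.

Let $\operatorname{Br}(A,B)=\psi(z')-\psi(z)-\psi'(z)(z'-z)\ge0$, where $z=m(A)-m(B)$, $z'=m'(A)-m'(B)$, and $\psi'$ is the derivative. Put
$$\operatorname{Div}_r(\mu,\mu')=\sum_A\Big[r\operatorname{KL}(\pi_A\|\pi'_A)+\tfrac12\sum_B\pi_{AB}\operatorname{Br}(A,B)\Big],\qquad\operatorname{Div}=\sum_r\operatorname{Div}_r.$$

(a) The objective for $\mu'$, evaluated at $\pi$, exceeds its minimum by $r\sum_A\operatorname{KL}(\pi_A\|\pi'_A)$. Hence
$$\operatorname{Div}_r(\mu,\mu')=\Phi(\mu)-\Phi(\mu')+\mathbb E_{\mu'}\Psi_\mu-\mathbb E_\mu\Psi_\mu, \tag{6}$$
where
$$\Psi_\mu=\sum_{A,B}\pi_{AB}\Big(|1_A-1_B|-\tfrac12\psi'(m(A)-m(B))(1_A-1_B)\Big).$$
By double stochasticity, changing one resource changes $\Psi_\mu$ by at most $3\cdot2^q$.

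Append $T$ to the stopping times, and sum (6) in expectation. The $\Psi$ terms contribute at most $3\cdot2^q\,\mathbb E\operatorname{mov}(X)$. The $\Phi$ terms telescope to $\Phi(\mu_0)-\mathbb E\Phi(\mu_T)$. This obeys the same bound, by (6) and $\operatorname{Div}_r(\mu_T,\mu_0)\ge0$, because $\mu_0$ is a point mass. Now sum over the scales.

(b) Call $A$ *$r$-bad* if its term in $\operatorname{Div}_r$ exceeds $c_1\eta^2r/\Lambda$, for a small absolute constant $c_1$. Let $U_A$ be the set of events $C$ with
$$d(A,C)\le R,\qquad d'(A,C)\le R,\qquad|(m'-m)(A)-(m'-m)(C)|\le\eta r/4.$$
If the first condition holds and the third fails, then $\operatorname{Br}(A,C)\ge(\eta r/4)^2/(4R)$. So if $A$ is not $r$-bad, the inequalities of Markov and Pinsker show that $U_A$ has mass at least $1-5/200$ under both $\pi_A$ and $\pi'_A$.

Suppose neither $A$ nor $B$ is $r$-bad, and $\min(d,d')(A,B)\le r$. Since $5(1+e^3)<200$, the sets $U_A$ and $U_B$ intersect. The left sides of (5) are then at most $\Lambda r/2$ and $\eta r/2$, respectively.

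Let $r(A)$ be the largest scale at which $A$ is bad, or $r_0$ if there is none, and set $e(A)=\Lambda r(A)$. Apply the preceding paragraph at the least scale that is at least $\min(d,d')(A,B)$ and exceeds $r(A)$ and $r(B)$. This gives (5). If no such scale exists, then $e(A)+e(B)\ge\Lambda$ and (5) is trivial. Finally, at most $\Lambda\operatorname{Div}_r/(c_1\eta^2r)$ events are $r$-bad, which bounds $\|e\|_1$. ∎

#### 2) Construction of the Profiles

We use two facts about finite pseudometrics.

*Repair (McShane's formula).* If $|f(A)-f(B)|\le\kappa d(A,B)+e(A)+e(B)$ for all $A,B$, then $\hat f(A)=\min_B[f(B)+e(B)+\kappa d(A,B)]$ is $\kappa$-Lipschitz and satisfies $|\hat f-f|\le e$.

*Embedding* [14]. On $N$ points, there are $O(\log^2N)$ functions, each the distance to a nonempty subset, such that every pair $A,B$ is separated by one of them by at least $d(A,B)/O(\log N)$.

*Proof of Theorem 3.* Let $K_j=NQ^{-j}$, and let $M=O(\ln n/\ln Q)$ be least with $K_M\le QNr_0$. Put $\kappa=1/(8\ln(1/r_0))$, $\eta=\kappa(2\Lambda)^{-M-1}$, and $\kappa_j=(2\Lambda)^j\eta$. For large $c_0$, every quantity $(\log n)^{O(M)}$ below is at most $Q$.

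**Snapshots.** Maintain times $0=s_0\le s_1\le\dots\le s_M$, all initially zero. In slot $t$, find the least $j\ge1$ with $\operatorname{Div}(\mu_{s_j},\mu_t)>K_j$, if there is one. We say that $j$ *triggers*, and reset $s_j,\dots,s_M$ to $t$. Afterwards, $\operatorname{Div}(\mu_{s_i},\mu_t)\le K_i$ for all $i\ge1$.

Lemma 2(b) gives $e_j$ satisfying (5) for $(\mu_{s_{j-1}},\mu_{s_j})$, with
$$\|e_j\|_1\le O(\Lambda^2\eta^{-2})K_{j-1}. \tag{7}$$
For $j=1$ we simply take $e_1\equiv1$. Likewise, (5) holds for $(\mu_{s_M},\mu_t)$ with $e\le\varepsilon_1$, where $r_0\le\varepsilon_1=O(\Lambda^2\eta^{-2}QNr_0)=o(\varepsilon_0)$.

**Functions on a snapshot.** For snapshot $j$, with its own $m$ and $d$, we keep a real function $w^j$ and a vector function $h^j$ on events. We require that $w^j-m$ be $\kappa_j$-Lipschitz and that
$$\sigma_jd(A,B)-r_0\le\|h^j(A)-h^j(B)\|_\infty\le d(A,B). \tag{8}$$
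Since $\mu_0$ is a point mass, $w^0=h^0=m$ and $\sigma_0=1$ work.

When $s_j$ is reset, let primes refer to snapshot $j$ and unprimed symbols to snapshot $j-1$. By (5), $w^{j-1}-m'$ can be repaired to a $\kappa_j$-Lipschitz function for $d'$. Adding $m'$ back gives $w^j$, with $|w^j-w^{j-1}|\le2e_j$.

Let $\bar e(A)=\min_B[e_j(B)+d'(A,B)]$, so that $0\le\bar e\le e_j$. The coordinates of $h^j$ are:

- the coordinates of $h^{j-1}/\Lambda$, repaired within $e_j$ to be 1-Lipschitz;
- the function $\bar e$;
- the functions $\min(\bar e,g)$, where $g$ ranges over the embedding functions of $\min(d',r)$, for every scale $r$.

All are 1-Lipschitz. For the lower bound in (8), assume $d'(A,B)>0$ and let $r$ be the largest power of two not exceeding $\sigma_{j-1}d'(A,B)/(12\Lambda^2)$. If $r\ge r_0$, there are three cases.

- If $\bar e(A),\bar e(B)\ge r$, a coordinate of the third kind separates $A$ and $B$ by $r/O(\log N)$.
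- If one of these values is below $r$ and the other is at least $2r$, then $\bar e$ separates them by $r$.
- Otherwise both are below $2r$. Let $A^*,B^*$ attain the minima defining them. By (5), $\Lambda d(A^*,B^*)\ge d'(A,B)-4r\ge d'(A,B)/2$. A coordinate of the first kind then separates $A$ and $B$ by at least $\sigma_{j-1}d'(A,B)/(2\Lambda^2)-5r\ge r$.

Thus (8) holds with $\sigma_j=\sigma_{j-1}/O(\log^3N)$. If $r<r_0$, its lower bound is vacuous.

**Profiles.** Write $w=w^M$ and $h=h^M$. The function $w$ takes one value $w(\emptyset)$ on all events $(u,\emptyset)$. Let $f=(w-w(\emptyset))/2$. It lies between $(1-\kappa)m/2$ and $(1+\kappa)m/2$, with $m$ taken from snapshot $M$.

Put $\beta=(1+\kappa)/(1-\kappa)$ and $\phi(z)=(z+r_0)^{1/\beta}-r_0^{1/\beta}$. By the choice of $\kappa$, the function $\phi$ is increasing and 2-Lipschitz. It satisfies $z^{1/\beta}-2r_0\le\phi(z)\le z^{1/\beta}$, and $\phi(z)\ge z/2$ on $[0,1]$. The coordinates of $G$ are
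$$F=\phi(f),\qquad \frac{w}{16},\qquad \frac1{16}\Big(w+\frac{h_i}{2\Lambda}\Big)\ \text{ for each coordinate }h_i\text{ of }h.$$

Property (P2) follows from (8), because $f/2\le F\le2m$ and $128\Lambda/\sigma_M\le Q$.

For (P1), let $m$ and $d$ now refer to $\mu_t$. Up to additive errors $O(\varepsilon_1)$, which we suppress in this and the next paragraph, $w-m$ is $\kappa$-Lipschitz and $h$ is $\Lambda$-Lipschitz. Since $m(A)-m(B)+d(A,B)=2\mu_t(A\setminus B)$, each coordinate $g$ other than $F$ satisfies $g(A)-g(B)\le\mu_t(A\setminus B)/8$. Also $F\ge m/8$. Let $A,A_1,\dots,A_s$ be the events given by the sets in (1). Then
$$\mu_t(A\setminus A_i)\le p+\sum_{l\ne i}m(A_l),$$
which proves (1) for these coordinates.

In the same way, $f(A)\le f(A_i)+\beta\sum_{l\ne i}f(A_l)+p$ for every $i$. Choose $i$ with $f(A_i)$ largest. Concavity gives
$$\Big(f(A_i)+\beta\sum_{l\ne i}f(A_l)\Big)^{1/\beta}\le\sum_lf(A_l)^{1/\beta}.$$
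Hence $F(A)\le\sum_lF(A_l)+2p$. The suppressed errors total less than $\varepsilon_0$, proving (P1).

For (P3), suppose $j$ triggers. Both before and after the reset, $w$ is within $2\sum_{i\ge j}e_i$ of the unchanged $w^{j-1}$. Similarly, $h$ is within $\sum_{i\ge j}e_i$ of $\Lambda^{j-1-M}h^{j-1}$, padded with zero coordinates. The shift by $w(\emptyset)$ is charged to each resource's own empty event. By (7),
$$\sum_u\Delta_t(u)\le O(\Lambda^2\eta^{-2}Q)K_j.$$
The reset times of $s_j$ are stopping times. By Lemma 2(a), $j$ triggers at most $O(\log n)\mathbb E\operatorname{mov}(X)/K_j$ times in expectation. Summing over $j$ proves (P3). ∎

#### 3) Solvability

We first treat one scale. The following condition is due to Kozik [12].

(PQ) *For all round trips $p,p'$ at a variable $v$, there is $j\ge0$ such that the relation of $(pp')^jp$ is reflexive on $E_v$.*

The next lemma is closely related to the absorption arguments of [12] and [13]. We give a direct proof of the form we need.

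**Lemma 3.** *Let $\mathcal J$ be an arc-consistent system with closed relations that satisfies (PQ). Let $\mathcal J'$ be an arc-consistent system obtained by replacing these relations with ideals. Then $\mathcal J'$ has a solution.*

*Proof.* We may assume that $\mathcal J'$ is minimal. Let $E'_v$ be its domains. If they are all singletons, we are done, so suppose they are not. Write $B+p$ and $B+'p$ for the images of a set $B$ along a walk $p$ in $\mathcal J$ and $\mathcal J'$.

Consider pairs $(v,B)$ in which $B\subsetneq E'_v$ is an ideal of $E_v$. Singletons provide such pairs. A set is *derived* from $(v,B)$ if it is the set of root values of a rooted tree of $\mathcal J'$, when some marked copies of $v$ are required to lie in $B$. Nonempty derived sets are ideals. Derivation is transitive, by substituting trees at marks.

Choose a strongly connected class of pairs from which no pair outside the class can be derived. Fix a variable $v$ occurring in it, and let $\mathcal C$ be the family of its sets at $v$. Every nonempty proper subset of $E'_v$ derived from a member of $\mathcal C$ belongs to $\mathcal C$. Let $B\in\mathcal C$ be maximal under inclusion.

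*(i) Some $C\in\mathcal C$ is disjoint from $B$.* By minimality of $\mathcal J'$ and pruning, some tree has no realization with all copies of $v$ in $B$. Take a minimal set of copies that cannot all lie in $B$. Make one of them the root and mark the others. The derived set is nonempty and disjoint from $B$.

*(ii) For every $C\in\mathcal C$, there are round trips $p,p'$ with $C\subseteq B+'p$ and $B+'pp'=B$.* Stack $2k$ layers of trees, alternately deriving $C$ from $B$ and $B$ from $C$. The resulting tree derives $B$ from $B$, so it excludes a root value $b\in E'_v\setminus B$. By Lemma 1, a minimal set of marks excluding $b$ has at most $k$ members. It is nonempty by arc consistency. Retain only these marks.

Follow one retained mark up to the root. Let $T_i$ be the set derived at the root of the $i$-layer subtree containing it. Then $T_i$ contains $B$ for even $i$ and contains $C$ for odd $i$. Also $T_i\ne E'_v$, since otherwise the mark would be unnecessary. Thus $T_i\in\mathcal C$, and maximality gives $T_i=B$ for even $i$.

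Each of the at most $k-1$ other marks joins this chain of subtrees in exactly one layer. So some pair of layers $2i+1,2i+2$ receives none. Unmarked branches impose no restriction, and these two layers therefore act as the required walks.

*(iii) Contradiction.* Let $\Omega$ be the set of round trips $o$ at $v$ with $B+'o=B$, and let $\tilde B=\bigcup_{o\in\Omega}(B+o)$. By (ii) and the reflexivity of some $(p'p)^jp'$, every $C\in\mathcal C$ lies in some $B+(pp')^{j+1}$. Hence $C\subseteq\tilde B$.

By (PQ), each $o\in\Omega$ has a positive power that is reflexive in $\mathcal J$. Since $B\subseteq B+o$, the image of $B$ under that power contains $B+o$. Concatenating finitely many such powers gives $o^*\in\Omega$ with $B+o^*=\tilde B$. Passing to a further power, we may assume that the relation $U'$ of $o^*$ in $\mathcal J'$ is idempotent. Let $U$ be its relation in $\mathcal J$. Every pair in $U'$ factors through a *loop*, meaning an element $z$ with $(z,z)\in U'$.

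Take $C$ from (i), and let $Y$ be its preimage under $U'$. This set is nonempty, derived from $C$, and disjoint from $B$. So $Y\in\mathcal C$, and $Y\subseteq\tilde B$. It contains a loop $z$. Choose $b\in B$ with $(b,z)\in U$, and a loop $l\in B$ with $(l,b)\in U'$.

Now $(l,z)\in U\circ U$, and $U'=U'\circ U'$ is an ideal of $U\circ U$. Apply $\nu$ to $i$ copies of $(l,l)$, one copy of $(l,z)$, and $k-i$ copies of $(z,z)$. For $i=k,\dots,0$, the results form a $U'$-path from $l$ to $z$. Hence $z\in B$, a contradiction. ∎

**Theorem 4.** *For every choice of seeds that gives all variables a level, the kept constraints have a solution.*

*Proof.* For $v$ of level $\ell$, call the modes in
$$H_v=\{a:F(v,\{a\})>2\zeta_\ell Q\gamma_\ell\}$$
*active*. By (P1) and (3), the ternary equality on $(v,v,v)$ is $\varepsilon_0$-balanced and is kept. By (R1) and (2),
$$F(v,D\setminus H_v)\le\rho_\ell. \tag{9}$$
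By (P2), $H_v\ne\emptyset$.

For $T\subseteq H_v$, let $\lambda_v(T)$ be the vector of indices of the level-$\ell$ grid cells containing the coordinates of $G(v,D\setminus T)$. By (P2), $\lambda_v$ is injective. By (2) and (R2), it is nonincreasing under inclusion.

We show that any system of closed constraints of arity at most $k$ that meets the keeping rule, and contains these ternary equalities, is solvable. We use induction on its largest level $\ell$. Call the variables of level $\ell$ *inner* and the others *outer*.

**The inner system satisfies (PQ).** Restrict each level-$\ell$ constraint to active modes at its inner positions, leaving its outer positions free. Suppose a step between inner positions holding $v$ and $v'$ maps $T\subseteq H_v$ onto $T'$.

Apply (1) with $S=D\setminus T'$ and $S_i=D\setminus T$. Use the inactive modes at the other inner positions, and $\emptyset$ at the outer ones. By (9), $G(v',D\setminus T')\le G(v,D\setminus T)+k\rho_\ell$. The two variables use the same grid, so (R2) gives
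$$\lambda_{v'}(T')\le\lambda_v(T). \tag{10}$$

Every active mode $a$ is supported in every constraint. Otherwise a step from its position to itself would give $\lambda_v(\emptyset)\le\lambda_v(\{a\})\le\lambda_v(\emptyset)$, contradicting injectivity.

Next, let $P,P'$ be the relations of two round trips at $v$, and let $U=(PP')^j$ be idempotent with $j\ge1$. For an active $a$, let $T$ be the image of $\{a\}$ under $U$. The relation $U$ maps $T\cup\{a\}$ onto $T$, so (10) and injectivity give $a\in T$. It also maps $T$ onto $T$, so $\lambda$ is equal at the ends of all the round trips along the way. Hence $P$ maps $T$ onto $T$, and $(a,a)\in U\circ P$.

Let $E_v$ be the closure of $H_v$ under $\nu$. Define $\mathcal J$ by restricting each level-$\ell$ constraint to the sets $E_v$ and projecting it onto its inner positions. Its relations are closed. Arc consistency and (PQ) therefore pass from active modes to all of $E_v$.

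**Elimination.** View each tree of $\mathcal J$ as a tree of level-$\ell$ constraints, with a separate leaf for each outer position. Choose between one and $k$ of these leaves as *terminals*. Project the realizations onto the terminals, obtaining a closed *derived constraint* on outer variables. Replace all level-$\ell$ constraints by all derived constraints, of which finitely many are distinct.

Any solution of the new system extends to the inner variables. By Lemma 1, each tree of $\mathcal J$ is realizable with all its outer leaves fixed to that solution. Fixing the outer positions thus replaces the relations of $\mathcal J$ by ideals. Pruning and Lemma 3 give the extension.

It remains to check the keeping rule for a derived constraint. Its variables share their seeds through level $\ell$, because its tree is connected. We prove that it is $c_k\gamma_\ell$-balanced. This suffices, since $c_k\gamma_\ell=\rho_{\ell-1}$.

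Take sets as in (1), and root the tree at terminal $j$. For a nonroot vertex $z$, let $W_z$ be the set of modes at $z$ that cannot be extended to its subtree using active modes at inner vertices and avoiding $S_h$ at each terminal $h$. If the subtree has no terminal, then $W_z=D\setminus H_z$ for inner $z$, and $W_z=\emptyset$ for outer $z$. Otherwise we claim that, for every terminal $i$ in the subtree,
$$G(z,W_z)\le G(v_i,S_i)+\sum_{h\ne i}F(v_h,S_h)+O_k(\gamma_\ell), \tag{11}$$
where $h$ ranges over the terminals in the subtree.

The minimal subtree connecting the terminals splits into $O(k)$ pieces of three kinds. We propagate (11) upward through them.

- *A path of inner vertices whose side branches have no terminals.* The complement of $W$ moves by steps, so (10) applies throughout. Each coordinate of $G$ increases by less than $\gamma_\ell$, however long the path is.
- *A single constraint that branches toward terminals or touches one.* Apply (1), distinguishing the child that leads to terminal $i$. Bound each other child by the $F$ coordinate of (11), or by (9).
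- *A branching vertex.* Its set $W$ is the union of the sets contributed by at most $k$ branches containing terminals. Apply (2) in the same way.

Each piece adds an error $O(k\gamma_\ell)$, and earlier errors are carried with coefficient one. This proves (11).

At the root constraint, every tuple with $x_j\in S$ has $x_j\in S_j$ or has some child value in its set $W$. One more application of (1) proves the required balance, with a constant $c_k$ depending only on $k$. ∎

#### 4) Bounding

**Theorem 5.** *A constraint within one history, with violation probability $p$, is dropped with probability at most $Q^{O(1)}p$. The link of resource $u$ in slot $t$ is dropped for imbalance with probability at most $Q^{O(1)}\Delta_t(u)$. The expected number of links dropped because of different seeds is at most $Q^{O(1)}\sum_u\Delta_t(u)$.*

*Proof.* With independent seeds, a variable is unready at all levels below $\ell$ with probability at most
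$$\theta^{\ell-1-3q}=\rho_\ell\,Q\,(c_kQ\theta)^{\ell-1}\theta^{-3q}\le Q^{O(1)}\rho_\ell. \tag{12}$$
Here we used $(\log n)^{O(L)}\le Q^{O(1)}$.

Each accepted candidate is a fresh candidate conditioned on an event of probability at least $1/2$. So the accepted seeds have density at most $2^{b^*}\le Q^{O(1)}$ with respect to independent seeds. Applying (12) at the first level with $\rho_\ell<\varepsilon$ gives
$$\Pr[\rho_{\ell(v)}<\varepsilon]\le Q^{O(1)}\varepsilon\quad\text{for all }\varepsilon>0. \tag{13}$$

A constraint within one history is dropped only if $2p+\varepsilon_0>\rho_{\ell(v)}$ for one of its variables $v$. By (3), this requires $4p>\rho_{\ell(v)}$, and (13) gives the first claim. A link is $(2\Delta_t(u)+\varepsilon_0)$-balanced by (2), so the second claim follows in the same way.

For the third claim, let $Z_b$ and $Z'_b$ refer to the two consecutive histories. If their accepted candidates first differ in block $b$, only resources in $Z_b\cup Z'_b$ are affected. There are at most $2n_b$ of them.

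Given common earlier seeds, the accepted candidates differ with probability at most twice the probability that a fresh candidate is accepted by exactly one history. Since $\omega$ is uniform, that probability is at most $2\,\mathbb E|Z_{b+1}\triangle Z'_{b+1}|/n_{b+1}$. At the cost of a factor $2^{b^*}$, we may evaluate this expectation under independent seeds shared by both histories.

A resource $u$ in the symmetric difference has a first level $\ell$ at which exactly one of its two copies is ready. It reaches that level with probability at most $Q^{O(1)}\rho_\ell$, by (12). The level-$\ell$ seed must then put a threshold of (R1) or (R2) between corresponding entries of the two profiles. This has probability $O(I\Delta_t(u)/\rho_\ell)$.

Sum over resources, levels, and blocks, and use $n_b/n_{b+1}\le Q$. ∎

*Proof of Theorem 2.* By Theorem 4, Step #3 defines a policy. Its solution depends on the prior and the random lists, and the policy reads only the values at the current history, so it is online. Property 1 is the first claim of Theorem 5. Applied to singleton constraints at time $0$, it also gives $y_0=x_0$. A resource changes mode only across a dropped link, so Theorem 5 and (P3) give (4). ∎

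## IV. Lower Bound

Since $\Gamma$ contains equality and the singletons, its polymorphisms form an idempotent algebra. Hard constraints with helpers define exactly the nonempty relations preserved by this algebra [19].

**Lemma 4** (from [15]–[18]). *If $\Gamma$ has no NU polymorphism, then at least one of the following holds.*

*(a) There are $\emptyset\ne C\subsetneq B\subseteq D$ such that $B^m\setminus(B\setminus C)^m$ is definable for every $m\ge1$.*

*(b) There are $B\subseteq D$, a nontrivial finite abelian group $\mathbb A$, and a surjection $\varphi:B\to\mathbb A$ such that the relation $\varphi(x)-\varphi(y)+\varphi(z)=\varphi(w)$ on $B^4$ is definable.*

*Proof.* By [15], a finite idempotent algebra for which (a) fails has a cube term. By [16], a cube term implies congruence modularity, and together with congruence distributivity it implies an NU term. The generated variety is therefore modular but not distributive, so it admits the affine type [17]. By [18], a quotient of a subalgebra is then a nontrivial affine algebra. This gives (b). ∎

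*Proof of Theorem 1(b).* We give a distribution on phases. Each phase starts by pinning all resources to one mode. Repeating independent phases eliminates any additive constant. Inserting $w$ empty requests after each request makes the prediction window useless, since we examine only the configurations at the nonempty requests. By Yao's principle, we may take the controller to be deterministic.

**Case (a).** Restrict all resources to $B$. Call a resource *on* if its mode is in $C$, and start each phase with all resources off. Every monotone condition on the set of resources that are on is a conjunction of clauses from Lemma 4(a), or is trivial.

Arrange $K^2$ resources in a $K\times K$ grid, where $K=2\lfloor\sqrt n/2\rfloor$. A *word* selects one cell in each row. Draw $2^K$ independent uniform words. A set $Y$ of at most $K^2/64$ cells contains at least half of a random word with probability at most $2^K64^{-K/2}=4^{-K}$, by Maclaurin's inequality. Since
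$$2^{K^2}\big(2^K4^{-K}\big)^{K+1}<1,$$
we can fix a list of words such that every such $Y$ contains at least half of no more than $K$ of them.

Let $s=\lceil\log_2(2K)\rceil$. For $\lfloor K/s\rfloor$ rounds, retain a uniformly random $2^{-s}$ fraction of the surviving words. Then require that some surviving word be entirely on. The optimum pays at most $2K$ per phase, including the reset, by turning on a final survivor.

Let $Y$ be the set of cells that the controller has had on at earlier requests of the phase. It has paid at least $|Y|$. While $|Y|\le K^2/64$, with probability at least $1/2$ no half-covered word survives the next round. The controller must then turn on more than $K/2$ new cells. Its expected cost per phase is therefore at least
$$\min\Big\{\frac{K^2}{128},\ \frac K8\Big\lfloor\frac Ks\Big\rfloor\Big\}=\Omega\Big(\frac{K^2}{\log K}\Big).$$
The ratio is $\Omega(\sqrt n/\log n)$.

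**Case (b).** With pins and helpers, we can express every satisfiable system of integer linear equations in the values $\varphi(x(u))$. Choose a prime $p$ dividing $|\mathbb A|$, and let $\mathbb A_p=\{g:pg=0\}$.

The Gilbert–Varshamov bound gives a linear code over $\mathbb F_p$ of length $n$, with dimension and distance $\Omega(n)$. Its parity checks define a code over $\mathbb A_p$ with the same distance and information coordinates. Require $\varphi(x)$ to be a codeword, and fix the information symbols one at a time to independent uniform values.

Each new symbol forces a change of codeword with probability at least $1/2$. The controller thus pays $\Omega(n^2)$ per phase in expectation, while the optimum pays at most $2n$. ∎

**Remark:** In case (a), a request may need exponentially many helpers. We do not claim this lower bound for requests of polynomial size.

## V. Related Work

For resource control, Jiao et al. [1] combined regularization [2] with a prediction window, and Shi et al. [3] obtained ratios that improve with the window. Bhattacharya et al. [4] gave logarithmic ratios for fractional packing and covering with slightly violated packing constraints. These results use fixed forms of linear constraints. For unrestricted convex requests, the ratio is linear in the dimension [7], [8].

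For discrete constraints, Azar et al. [20] and Rajaraman and Wasim [21] studied recoloring under anti-affinity requests. The latter gave a deterministic $O(n\log n)$ ratio for fully dynamic capacitated two-coloring with augmentation. Hoppenworth et al. [22] proved super-polylogarithmic lower bounds for online directed Steiner network. Wang and Yoshida [23] classified Boolean languages by the stability of solutions under the deletion of a constraint. We know of no earlier classification of competitive ratios over all finite domains.

For the techniques, Kesselheim et al. [9] developed minimax and posterior tracking as a general method for online problems, mainly fractional ones. Multiscale entropic potentials appear in [5]. Absorption is from Barto and Kozik [11], and our use of (PQ) and of tree-derived sets follows Kozik [12]. Dalmau et al. [13] solved nearly satisfiable *offline* instances of NU languages with polynomial loss, using levels of heavy values, random thresholds, and trees with few leaves. Our elimination argument builds on those ideas. The additional requirements here are that hard constraints are never dropped, that the loss is multiplicative, and that the rounding is stable across all histories.

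## VI. Conclusion

Near-unanimity separates subpolynomial from polynomial randomized competitive ratios for every finite dependency language with equality, pins, and free helper variables. Three questions remain open: whether the upper bound can be made polylogarithmic for all NU languages, whether it can be achieved in polynomial time, and whether the same dichotomy holds for requests of polynomial size.
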